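\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}

\title{\bf Isotonic Concordance-Assisted Learning: Parametric Error for Every Design and Exact Error Exponents for Discrete Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
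Concordance-assisted learning estimates a linear treatment rule when the treatment contrast is an unknown increasing function of a linear score. With $n$ subjects and $s$ active features out of $d$, Fan (2023) proved the $L_2$ rate $(s^2\log d/n)^{1/4}$ for continuous covariates, and a ranking guarantee without an $L_2$ rate for discrete ones. We introduce an estimator that weights pairwise comparisons by isotonic residuals. For a bi-Lipschitz link and completely arbitrary covariates, a monotone function of the estimated score reproduces the contrast with mean squared error $O(s\log(dn)/n)$. In Fan's continuous setting the estimator attains the square of the earlier rate, up to a logarithm. For i.i.d.\ features on any finite alphabet, typical coefficients and $\log n\asymp s$, we determine the optimal exponent of the $L_2$ error and show that the estimator attains it. For fair binary features the error passes through four phases: $n^{-1/2}$, $(2^sn)^{-1/3}$, an intermediate phase, and $3^{-s}$. We also find the exact exponential sample size needed to rank all patient profiles correctly. For fair binary features it is $(9\cdot2^{2/3})^s$.
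\end{abstract}

\section{Introduction}

A treatment that helps one patient may not help another, so the decision should depend on the patient's features. We observe $(Y_i,X_i,A_i)$, $i=1,\dots,n$, where $Y_i$ is an outcome, $X_i\in\R^d$ a feature vector and $A_i\in\{0,1\}$ a treatment. Suppose that the \emph{contrast} $D(x)=E[Y|X=x,A=1]-E[Y|X=x,A=0]$ satisfies
\begin{equation}\label{eq:model}
D(x)=Q(\beta^{*T}x)
\end{equation}
for an unknown nondecreasing link $Q$ and a vector $\beta^*$ with at most $s$ nonzero entries. Under the usual causal assumptions, an optimal rule treats the patients whose score $\beta^{*T}x$ is above a threshold, and the order of the scores says who benefits most.

Concordance-assisted learning (CAL), due to \cite{CAL}, maximizes an empirical version of
\[
C(\beta)=E\{[D(X_1)-D(X_2)]\one(\beta^TX_1>\beta^TX_2)\}.
\]
For large $d$, \cite{SCAL} used a hinge surrogate and \cite{SSL} developed information criteria. The starting point of our work is \cite{Fan}, who smoothed the indicator in the manner of \cite{HJJW}. That paper has two main results. Its Theorem 6 bounds the $L_2$ error by $(s^2\log d/n)^{1/4}$ when the score has a smooth density and $C$ is curved at $\beta^*$. Its Theorem 7 concerns discrete covariates with a symmetry property. It asserts correct ranking when $s^3\log d/n\to0$, with constants that depend on the smallest gap between scores and the smallest cell probability. It gives no rate for the active coefficients.

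CAL belongs to the family of rank estimators of \cite{Han}, \cite{Sherman} and \cite{CS}. When $d\ll n$, such estimators have rate $\sqrt{d/n}$ up to logarithms \citep{FHLZ,MaCai}, and isotonic score equations give the rate $n^{-1/2}$ in fixed dimension \citep{BGH}. These results need a continuously distributed score. For isotonic least squares and its sparse iterative version, \cite{BDJ} and \cite{DSBR} prove rates of order $n^{-1/3}$.

With discrete covariates the coefficients are in general only partially identified. The identified set and its estimation are studied for binary choice models by \cite{Komarova}, \cite{Blevins} and \cite{KKN}. \cite{ALPV} allow many independent discrete features, but their bounds contain a power of $\|\beta^*\|_\infty$ and so decay at best polynomially in $s$. We know of no published result that gives the optimal error as a joint function of $n$ and $s$.

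We propose isotonic concordance-assisted learning (ICAL). It goes beyond \cite{Fan} in three ways. First, it has a parametric error bound with no assumption on the covariates (Theorem \ref{thm:any}). This yields a faster rate in the continuous setting of that paper (Theorem \ref{thm:cts}), which is the sparse analogue of the root-$n$ results above. Second, for discrete features it attains an explicit error exponent that no estimator can improve (Theorem \ref{thm:exp}). This is our main result. Third, it ranks all profiles correctly at the smallest possible exponential sample size (Theorem \ref{thm:rank}).

Several ingredients are borrowed. Building an estimator from tests follows Le Cam and \cite{Birge}, and measuring difficulty by a modulus follows \cite{DL}. Matchings of wrongly ordered pairs are standard in monotonicity testing \citep{Fischer}. Our count of near ties is related to second moment calculations for random number partitioning \citep{BCP}.

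Section \ref{sec:meth} defines ICAL, Section \ref{sec:rates} states the results, and Section \ref{sec:conc} discusses their limits. All proofs are in the supplementary material.

\section{Methods}\label{sec:meth}

\subsection{The Model Set-up}

Let $\pi(x)=P(A=1|X=x)$ be known and let $v$ be a fixed baseline function. As in CAL we use
\[
w_i=\frac{\{Y_i-v(X_i)\}\{A_i-\pi(X_i)\}}{\pi(X_i)\{1-\pi(X_i)\}},
\qquad E[w_i|X_i]=D(X_i).
\]
Write $T_i=\beta^{*T}X_i$, $D_i=Q(T_i)$ and $\xi_i=w_i-D_i$. The corresponding vectors in $\R^n$ are $T$, $\bD$ and $\xi$, and $\bX$ is the $n\times d$ design matrix. Throughout, $n\ge2$ and $\|\cdot\|$ is the Euclidean norm.

The parameter set $\cB$ is any set of $s$-sparse vectors that contains $\beta^*$. The default choice is the set of all $s$-sparse unit vectors.

\begin{assumption}\label{asm:noise}
Model (\ref{eq:model}) holds. Given $\bX$, the $\xi_i$ are independent and $E[e^{t\xi_i}|\bX]\le e^{\sigma^2t^2/2}$ for all $t$.
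\end{assumption}

If the subjects are independent and $|w_i|\le M_1$, Hoeffding's lemma gives $\sigma=M_1$.

\subsection{The Isotonic Criterion}

A candidate $\gamma$ claims that $\bD$ lies in the cone
\[
\cK_\gamma=\{f\in\R^n: f_i\le f_j\text{ whenever }\gamma^TX_i\le\gamma^TX_j\}.
\]
Let $\Pi_\gamma$ be the projection onto $\cK_\gamma$, that is, isotonic regression along the scores of $\gamma$. To test $\gamma$ against a rival $\beta$, we use the residual
\[
r(\beta,\gamma)=\bX\beta-\Pi_\gamma\bX\beta .
\]
With the convention $0/0=0$, the loss and the estimator are
\begin{equation}\label{eq:ical}
l_n(\gamma)=\sup_{\beta\in\cB}\frac{\langle w,r(\beta,\gamma)\rangle}{\|r(\beta,\gamma)\|},
\qquad
\hat\beta\in\mathop{\arg\min}_{\gamma\in\cB}l_n(\gamma).
\end{equation}
The minimum is attained because there are finitely many cones.

The residual lies in the polar cone of $\cK_\gamma$. Hence the numerator is a nonnegative combination of the differences $w_i-w_j$ over pairs with $\gamma^TX_i\le\gamma^TX_j$, and $l_n$ is a standardized measure of discordance. Isotonic regression is applied to the rival score and never to the noisy responses. For this reason its $n^{-1/3}$ rate does not enter our bounds. There is no bandwidth or penalty to choose.

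\section{Convergence Rates of the Estimated Coefficients}\label{sec:rates}

\subsection{Arbitrary Covariates}\label{ssec:any}

In this subsection $\bX$ is any fixed matrix. The first lemma describes the signal in (\ref{eq:ical}) and the second controls the noise.

\begin{lemma}\label{lem:iso}
Let $t\in\R^n$, $\hat t=\Pi_\gamma t$ and $r=t-\hat t$.

(a) $\langle f,r\rangle\le0$ for every $f\in\cK_\gamma$.

(b) The entries of $r$ sum to zero on each level set of $\hat t$. In particular,
\[
\sum_iQ(t_i)r_i=\sum_i\{Q(t_i)-Q(\hat t_i)\}(t_i-\hat t_i).
\]

(c) If $\gamma^TX_i\le\gamma^TX_j$, then $r_i-r_j\ge t_i-t_j$.
\end{lemma}

\begin{lemma}\label{lem:noise}
For $\zeta>0$ let $\tau=\sigma\sqrt{8\{s\log(45d^2n^6)+\zeta\}}$. Under Assumption \ref{asm:noise}, with probability at least $1-e^{-\zeta}$,
\[
|\langle\xi,r(\beta,\gamma)\rangle|\le\tau\|r(\beta,\gamma)\|\quad\text{for all }\beta,\gamma\in\cB.
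\]
\end{lemma}

Define $\hat\cB=\{\gamma\in\cB:l_n(\gamma)\le\tau\}$, and measure what is lost by using the score of $\gamma$ through
\[
\Delta(\gamma)^2=\min_{\tilde Q\text{ nondecreasing}}\sum_{i=1}^n\{D_i-\tilde Q(\gamma^TX_i)\}^2 .
\]

\begin{theorem}[Error Bound for Every Design]\label{thm:any}
Under Assumption \ref{asm:noise}, with probability at least $1-e^{-\zeta}$, the set $\hat\cB$ contains $\beta^*$ and $\hat\beta$, and every $\gamma\in\hat\cB$ has the following properties.

(a) $\langle\bD,r(\beta^*,\gamma)\rangle\le2\tau\|r(\beta^*,\gamma)\|$.

(b) If $m>0$ and $D_i-D_j\ge m(T_i-T_j)$ whenever $T_i>T_j$, then $\|r(\beta^*,\gamma)\|\le2\tau/m$.

(c) If in addition $D_i-D_j\le L(T_i-T_j)$ whenever $T_i>T_j$, then
\[
\frac{\Delta(\gamma)^2}{n}\le\frac{4L}{m}\,\frac{\tau^2}{n}
=O\Big(\frac{L}{m}\,\frac{\sigma^2\{s\log(dn)+\zeta\}}{n}\Big).
\]
\end{theorem}

Let $\omega(t)=\sup\{\|\gamma-\beta^*\|:\gamma\in\cB,\ \Delta(\gamma)\le t\}$. Part (c) gives $\|\hat\beta-\beta^*\|\le\omega(2\tau\sqrt{L/m})$. The same modulus, evaluated at $\sigma$, limits every valid confidence set at the given design.

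\begin{proposition}\label{prop:conv}
Let the $\xi_i$ be i.i.d.\ $N(0,\sigma^2)$. Consider a confidence set with coverage $0.95$ for all coefficients in $\cB$ and all nondecreasing links. If $\gamma\in\cB$ and $\Delta(\gamma)\le\sigma$, this set contains both $\gamma$ and $\beta^*$ with probability at least $1/2$.
\end{proposition}

\begin{remark}
Part (b) gives a ranking guarantee that needs no symmetry of the covariates. For any $\varepsilon>0$, at most $16\tau^2/(m\varepsilon)^2$ subjects have $|r_i(\beta^*,\hat\beta)|\ge\varepsilon/2$. By Lemma \ref{lem:iso}(c), $\hat\beta$ correctly orders any two of the other subjects whose scores differ by at least $\varepsilon$.
\end{remark}

\subsection{Continuous Cases}\label{ssec:cts}

\begin{assumption}\label{asm:cts}
The subjects are i.i.d.\ and follow model (\ref{eq:model}), and:

(A1) $|w_i|\le M_1$.

(A2) $\beta^{*T}X$ has a density bounded by $M_2$.

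(A3) $C(\beta^*)-C(\gamma)\ge\mu\|\gamma-\beta^*\|^2$ for all $\gamma\in\cB$, where $\mu>0$.
\end{assumption}

In this subsection $\lesssim$ hides constants that depend only on $M_1,M_2,\mu$.

\begin{remark}
These conditions hold in the continuous setting of \cite{Fan}. Take $\cB$ to be the local set $\mathcal H$ used there, with a sparsity level large enough that it contains $\beta^*$. Then (A3) is the inequality by which the radius of $\mathcal H$ is chosen. A density whose derivative is bounded by $M_3$ is at most $\sqrt{M_3}$, which gives (A2). We need neither differentiability of $Q$ nor sparsity of a smoothed population maximizer.
\end{remark}

The next lemma connects our criterion with the concordance function.

\begin{lemma}\label{lem:conc}
Suppose that $|D_i|\le M_1$, and that every interval $I$ contains at most $n(M_2|I|+\epsilon)$ of the $T_i$. Then for every $\gamma$,
\[
\frac1{n^2}\sum_{i,j}(D_i-D_j)_+\one(\gamma^TX_i\le\gamma^TX_j)
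\lesssim\frac1n\langle\bD,r(\beta^*,\gamma)\rangle+\epsilon^2 .
\]
\end{lemma}

\begin{theorem}[Error Rate in Continuous Cases]\label{thm:cts}
Let $\Lambda$ be the maximum of $\|\bX u\|^2/n$ over $2s$-sparse unit vectors $u$. Let $m$ be as in Theorem \ref{thm:any}(b), with $1/m=\infty$ if there is no such $m$. Under Assumption \ref{asm:cts}, with probability at least $1-4(dn)^{-s/2}$,
\[
\|\hat\beta-\beta^*\|^2\lesssim\{1+\min(\Lambda,1/m)\}\,\frac{s\log(dn)}{n}.
\]
\end{theorem}

\begin{remark}
\cite{Fan} assumes bounded features, so that $\Lambda=O(s)$. Our rate is then at most $(s^2\log(dn)/n)^{1/2}$, against $(s^2\log d/n)^{1/4}$ in that paper. If $\Lambda$ or $1/m$ is bounded, it is $(s\log(dn)/n)^{1/2}$.
\end{remark}

\subsection{Discrete Cases}\label{ssec:disc}

For discrete features (A2) fails, and $C$ is piecewise constant. The attainable error now depends on the arithmetic of $\beta^*$. We therefore study typical coefficients, while allowing the least favorable link.

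\begin{assumption}\label{asm:disc}$ $

(B1) The coordinates of $X$ are i.i.d.\ with a fixed law $p$. Its support $\cX\subset[-M,M]$ is finite and has at least two points.

(B2) $s\to\infty$, $(\log n)/s\to a\in(0,\infty)$ and $\log d=n^{o(1)}$.

(B3) $\beta^*$ is uniform on the unit sphere of $\R^S$, for an unknown set $S$ of $s$ coordinates, and $\cB$ is the set of all $s$-sparse unit vectors.

(B4) $|w_i|\le1$, and $Q$ has slope at least $m_s$ on $[-M\sqrt s,M\sqrt s]$. Here $m_s\le1/s$ is a fixed sequence with $m_s=e^{-o(s)}$.
\end{assumption}

The experiment runs as follows. First $\beta^*$ is drawn. Next a link and a conditional law of $(Y,A)$ satisfying (\ref{eq:model}) and (B4) are chosen, possibly at random and depending on $\beta^*$. Then $n$ i.i.d.\ subjects are drawn. Probabilities refer to the whole experiment.

\begin{remark}
Condition (B1) implies the symmetry assumption of \cite{Fan} and includes the discrete design simulated there. The link $Q=\tanh$ has the slope required in (B4), with $m_s=e^{-2M\sqrt s}$ for large $s$.
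\end{remark}

Let $H$ denote entropy in natural units. If $(U,V)$ has law $q$ on $\cX^2$, let $K(q)$ be the Kullback--Leibler divergence of the law of $U$ from $p$. Call $q$ symmetric if $(V,U)$ also has law $q$. Define
\begin{equation}\label{eq:bstar}
b^*(a)=\max_{q\text{ symmetric}}\ \min\Big\{H(U-V),\ \frac{a-K(q)}2,\ \frac{a-K(q)+H(V|U)}3\Big\}.
\end{equation}
The choice $q=p\otimes p$ shows that $b^*(a)>0$.

The formula has the following interpretation. An error of size $h$ is detected by pairs of subjects whose scores differ by about $h$, and about $h^{-2}$ disjoint pairs are needed. Consider pairs whose joint letter frequencies are $q$. The first term ensures that such near ties exist. The second ensures that enough subjects have the required frequencies. The third ensures that enough of them have a nearly tied partner.

\begin{lemma}\label{lem:sep}
Under (B1)--(B3), for each $b\in(0,b^*(a))$ there is $c>0$ such that, with probability tending to one,
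\[
\|r(\beta^*,\gamma)\|\ge e^{cs}\quad\text{for all }\gamma\in\cB\text{ with }\|\gamma-\beta^*\|\ge12se^{-sb}.
\]
\end{lemma}

\begin{theorem}[Exact Error Exponent in Discrete Cases]\label{thm:exp}
Suppose that Assumption \ref{asm:disc} holds.

(a) Let $b<b^*(a)$. For every choice of the link and response law, with probability tending to one, $\hat\beta$ has support $S$ and $\|\hat\beta-\beta^*\|\le e^{-sb}$.

(b) Let $b>b^*(a)$. There is a choice of the link and response law under which every estimator $\tilde\beta$, even one that knows $p$ and $S$, has $P(\|\tilde\beta-\beta^*\|\le e^{-sb})\to0$. The links used are infinitely differentiable and satisfy $\sup Q'\le7\inf Q'$.
\end{theorem}

ICAL uses neither $p$ nor the maximizing $q$.

\begin{remark}
Let $p$ be uniform on $\{0,1\}$. The three terms in (\ref{eq:bstar}) are concave in $q$ and unchanged by exchanging the two letters, so we may take uniform marginals. Put $k=P(U\ne V)$ and let $H_2$ be the binary entropy in bits. In bits, $H(V|U)=H_2(k)$ and $H(U-V)=H_2(k)+k$. Maximizing over $k$ gives the optimal error up to a factor $e^{o(s)}$:
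\[
\begin{array}{ll}
n^{-1/2} & \text{if } n\le4^s,\\[2pt]
(2^sn)^{-1/3} & \text{if } 4^s\le n\le2^{7s/2},\\[2pt]
2^{-s\{H_2(k)+k\}} & \text{if } n=2^{s\{2H_2(k)+3k\}},\ \ 1/2\le k\le2/3,\\[2pt]
3^{-s} & \text{if } n\ge(9\cdot2^{2/3})^s.
\end{array}
\]
\end{remark}

We turn to the ranking problem of Theorem 7 in \cite{Fan}. A ranking of $\cX^d$ is \emph{exact} if it puts $x$ strictly above $x'$ whenever $D(x)>D(x')$. Let $\cZ=\cX-\cX$ be the set of differences of letters, and define
\[
\rho(z)=\sum_{x-x'=z}\sqrt{p(x)p(x')},\qquad
a^*=2\log|\cZ|-\frac1{|\cZ|}\sum_{z\in\cZ}\log\rho(z).
\]

\begin{theorem}[Sample Size for Exact Ranking]\label{thm:rank}
Suppose that Assumption \ref{asm:disc} holds. If $a>a^*$, then for every choice of the link and response law, the ranking by $\hat\beta^Tx$ is exact with probability tending to one. If $a<a^*$, there is a choice under which every procedure is exact with probability tending to zero.
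\end{theorem}

\begin{remark}
For fair binary features $e^{a^*}=9\cdot2^{2/3}\approx14.29$. For ten equally spaced and equally likely values, $e^{a^*}\approx831$. Thus $s^3\log d/n\to0$ cannot by itself guarantee exact ranking when $s$ grows. The gap and the cell probability that \cite{Fan} treats as constants are exponentially small here.
\end{remark}

\section{Conclusions}\label{sec:conc}

ICAL has a parametric error bound under every design, and it improves the continuous rate of \cite{Fan}. For discrete features it attains the optimal exponents for both estimation and ranking.

These results are statistical. Like the estimator analyzed by \cite{Fan}, ICAL is the global optimum of a nonconvex problem, and we give no efficient algorithm or numerical study. The explicit exponents require i.i.d.\ coordinates and known $s$, and they leave factors $e^{o(s)}$ undetermined. The links in our lower bound have large second derivatives, so a uniform bound on $Q''$ may allow faster rates.

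\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Proofs}

We use three standard facts.

(F1) Any $N$ linear forms on $\R^s$ produce at most $\sum_{j\le s}2^j\binom Nj\le(2N+1)^s$ sign patterns in $\{-,0,+\}^N$.

(F2) Isotonic regression is given by the formula \citep[Chapter 1]{RWD}
\[
(\Pi_\gamma t)_i=\max_{l\le\gamma^TX_i}\ \min_{u\ge\gamma^TX_i}\ \mathrm{average}\{t_j:l\le\gamma^TX_j\le u\}.
\]

(F3) The \emph{type} of a word of length $s$ over a fixed alphabet is its empirical distribution. There are polynomially many types, and a type of entropy $H$ contains $e^{sH+O(\log s)}$ words. Given a joint type $q$ and a word $x$ with its first marginal as type, there are $e^{sH(V|U)+O(\log s)}$ words $x'$ for which $(x,x')$ has type $q$. The set of all such $x$ has $p^{\otimes s}$-probability at most $e^{-sK(q)}$. See \citet[Chapter 2]{CK}.

We also need a relative deviation bound. Its proof uses offset symmetrization \citep{LRS} and the averaging device of \cite{Hoeffding}.

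\begin{lemma}\label{lem:rel}
Let $P_k$ be the empirical measure of $k$ i.i.d.\ points with law $P$. Let $\mathcal F$ be a class of sets that picks out at most $e^{N}$ subsets of any $2k$ points. With probability at least $1-e^{-\zeta}$,
\[
P(F)\le2P_k(F)+3(N+\zeta)/k\quad\text{for all }F\in\mathcal F.
\]
The same holds with $k=\lfloor n/2\rfloor$ if the $X_i$ are i.i.d., $P$ is the law of $(X_1,X_2)$, and $P_k$ is replaced by the empirical measure of all pairs $(X_i,X_j)$ with $i\ne j$.
\end{lemma}

\begin{proof}
Let $f_i$ and $f_i'$ be the indicators of $F$ in the sample and in an independent copy. Note that $f_i'-2f_i=\frac32(f_i'-f_i)-\frac12(f_i'+f_i)$. By Jensen's inequality and symmetrization with random signs $e_i$,
\[
E\exp\Big\{\frac k3\sup_F(P-2P_k)(F)\Big\}
\le E\sup_F\prod_{i=1}^k\exp\Big\{\frac{e_i(f_i'-f_i)}2-\frac{f_i'+f_i}6\Big\}\le e^N.
\]
The last step sums over the subsets picked out and uses $\cosh(1/2)e^{-1/6}<1$. Markov's inequality gives the first claim. The empirical measure of all pairs is an average, over permutations, of empirical measures of $k$ disjoint pairs. By convexity it satisfies the same exponential bound.
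\end{proof}

\subsection{Proofs of Section \ref{ssec:any}}

\begin{proof}[Proof of Lemma \ref{lem:iso}]
For $f\in\cK_\gamma$ and $\epsilon>0$ we have $\hat t+\epsilon f\in\cK_\gamma$, so optimality of $\hat t$ gives (a). If $f$ is the indicator of a level set of $\hat t$, then $\hat t\pm\epsilon f\in\cK_\gamma$ for small $\epsilon$. Hence $\langle f,r\rangle=0$, which gives $\sum_iQ(\hat t_i)r_i=0$ and proves (b). Part (c) restates $\hat t_i\le\hat t_j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
By (F1) there are at most $d^s(3n^2)^s$ cones $\cK_\gamma$. Fix one of them, and fix a set of $s$ coordinates containing the support of $\beta$. Formula (F2) with $t=\bX\beta$ involves at most $n^2$ averages, each linear in $\beta$. The signs of their pairwise differences determine the level sets of $\Pi_\gamma\bX\beta$. So at most $(3n^4)^s$ partitions into level sets occur.

For a given partition, Lemma \ref{lem:iso}(b) shows that $r(\beta,\gamma)$ is $\bX\beta$ minus its block averages, which is a linear function of $\beta$. All residuals therefore lie in a union of at most $(9d^2n^6)^s$ subspaces of dimension at most $s$. These subspaces depend only on $\bX$ and $\cB$.

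In each subspace take a $1/2$-net of the unit sphere with at most $5^s$ points. The norm of the projection of $\xi$ on the subspace is at most twice the maximum of $\langle\xi,u\rangle$ over the net. Since $P(\langle\xi,u\rangle>\tau/2)\le e^{-\tau^2/(8\sigma^2)}$, a union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:any}]
Work on the event of Lemma \ref{lem:noise}. Since $\bD\in\cK_{\beta^*}$, Lemma \ref{lem:iso}(a) gives $l_n(\hat\beta)\le l_n(\beta^*)\le\tau$. For $\gamma\in\hat\cB$ and $r=r(\beta^*,\gamma)$,
\[
\langle\bD,r\rangle=\langle w,r\rangle-\langle\xi,r\rangle\le2\tau\|r\|.
\]
This is (a).

For the other parts, replace $Q$ by the piecewise linear interpolant of the points $(T_i,D_i)$. Its domain contains the entries of $\hat T=\Pi_\gamma T$, and it inherits the slope bounds. Lemma \ref{lem:iso}(b) gives $\langle\bD,r\rangle\ge m\|r\|^2$, which proves (b). The vector $(Q(\hat T_i))_i$ lies in $\cK_\gamma$, so the same identity gives
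\[
\Delta(\gamma)^2\le\sum_i\{Q(T_i)-Q(\hat T_i)\}^2\le L\langle\bD,r\rangle\le4L\tau^2/m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:conv}]
Let $\tilde Q$ attain $\Delta(\gamma)$. The Gaussian laws of $w$ under $(\beta^*,Q)$ and $(\gamma,\tilde Q)$ have total variation distance at most $\Delta(\gamma)/(\sigma\sqrt{2\pi})<0.4$. Under the first law, the set misses $\gamma$ with probability at most $0.45$ and misses $\beta^*$ with probability at most $0.05$.
\end{proof}

\subsection{Proofs of Section \ref{ssec:cts}}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
Put $\hat T=\Pi_\gamma T$ and $r=T-\hat T$. For a level $y$, let $J=\{t:Q(t)>y\}$, and let $G$ be the set of $i$ for which exactly one of $T_i,\hat T_i$ lies in $J$. Define
\[
\cE(y)=\frac1n\sum_{i\in G}|r_i|,\qquad
N(y)=\frac1{n^2}\#\{(i,j):T_i\in J,\ T_j\notin J,\ \hat T_i\le\hat T_j\}.
\]
The left side of the lemma is at most $\int_{-M_1}^{M_1}N(y)dy$. By Lemma \ref{lem:iso}(b), $\int_\R\cE(y)dy=\langle\bD,r\rangle/n$. It therefore suffices to prove $N\lesssim\cE+\epsilon^2$ at each level. We may assume that $J$ is a half-line with a finite endpoint $t_0$, since otherwise $N=0$.

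Each $i\in G$ has $|T_i-t_0|\le|r_i|$. Thus $|G|/n\le2M_2\eta+\epsilon+\cE/\eta$ for every $\eta>0$, and so
\begin{equation}\label{eq:G}
|G|/n\lesssim\epsilon+\sqrt{\cE}.
\end{equation}

Next let $B=\{i:|\hat T_i-t_0|\le z\}$ and $f=f(z)=|B|/n$. Let $B^-$ be the part of $B$ where $\hat T_i\notin J$. It is a union of level sets of $\hat T$, so $\sum_{B^-}|r_i|=2\sum_{B^-}(r_i)_+$. Moreover $r_i\le z$ on $B^-\setminus G$. The mirror argument applies to $B\setminus B^-$. Together they give $n^{-1}\sum_B|r_i|\le2zf+2\cE$, and hence
\[
\frac1n\sum_{i\in B}|T_i-t_0|\le3zf+2\cE .
\]
If $f>0$, at least half of the indices in $B$ therefore have $|T_i-t_0|\le6z+4\cE/f$. Consequently $f/2\le M_2(12z+8\cE/f)+\epsilon$, which implies
\begin{equation}\label{eq:f}
f(z)\lesssim z+\epsilon+\sqrt\cE .
\end{equation}

A pair counted in $N$ has at least one index in $G$. If only $i$ is in $G$, then $\hat T_i\le\hat T_j\le t_0\le T_i$, so $|\hat T_j-t_0|\le|r_i|$. If only $j$ is in $G$, then likewise $|\hat T_i-t_0|\le|r_j|$. By (\ref{eq:G}) and (\ref{eq:f}),
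\[
N\le\frac{|G|^2}{n^2}+\frac1n\sum_{i\in G}f(|r_i|)\lesssim\cE+\epsilon^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cts}]
Take $\zeta=s\log(dn)$ and $\epsilon=\sqrt{\zeta/n}$. Exchanging the two subjects shows that $C(\gamma)=E[(D_1-D_2)_+\,\mathrm{sign}\{\gamma^T(X_1-X_2)\}]$. Since $D_1>D_2$ implies $T_1>T_2$, we get
\[
C(\beta^*)-C(\gamma)\le2\int_0^{2M_1}P(D_1-D_2>y,\ \gamma^TX_1\le\gamma^TX_2)\,dy .
\]
By (F1), the events in the integrand pick out at most $(n+1)d^s(2n+1)^s$ subsets of any $n$ pairs, so Lemma \ref{lem:rel} applies to them. By the Dvoretzky--Kiefer--Wolfowitz inequality, the interval condition of Lemma \ref{lem:conc} holds with probability at least $1-2e^{-\zeta/2}$.

Combine these two lemmas with (A3) and Theorem \ref{thm:any}(a). With probability at least $1-4e^{-\zeta/2}$,
\[
\mu\|\hat\beta-\beta^*\|^2\le C(\beta^*)-C(\hat\beta)\lesssim\epsilon\,\frac{\|r(\beta^*,\hat\beta)\|}{\sqrt n}+\epsilon^2 .
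\]
Because $\bX\hat\beta\in\cK_{\hat\beta}$, we have $\|r(\beta^*,\hat\beta)\|\le\sqrt{n\Lambda}\,\|\hat\beta-\beta^*\|$. Solving the quadratic inequality gives $\|\hat\beta-\beta^*\|^2\lesssim(1+\Lambda)\epsilon^2$. Using Theorem \ref{thm:any}(b) instead gives the bound $(1+1/m)\epsilon^2$.
\end{proof}

\subsection{Proofs of Section \ref{ssec:disc}}

From now on $s$ is large, and ``w.h.p.'' means with probability tending to one. Constants do not depend on $s$, and $c>0$ may change from line to line. A \emph{cell} is an element of $\cX^S$. We also write $p$ and $q$ for the product laws on cells and on pairs of cells. Represent $\beta^*=g/\|g\|$ with $g\sim N(0,I_S/s)$. W.h.p.
\begin{equation}\label{eq:g}
1/2\le\|g\|\le2,\qquad\|g\|_\infty\le s^{-2/5},\qquad\min_{j\in S}|\beta_j^*|\ge s^{-2}.
\end{equation}
The following facts hold for nonzero $z,z'\in\cZ^S$.

(G1) Both $g^Tz$ and $\beta^{*T}z$ have densities bounded by $O(\sqrt s)$. At most $|\cZ|$ multiples of $z$ lie in $\cZ^S$.

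(G2) If $z,z'$ are linearly independent, the density of $(g^Tz,g^Tz')$ is bounded by $O(s)$ and has Lipschitz constant $O(s^2)$.

For (G2), note that some $2\times2$ minor of $(z,z')$ is nonzero and belongs to a fixed finite set. By the Cauchy--Binet formula the covariance matrix has determinant at least $c/s^2$, and its trace is $O(1)$.

\medskip
We first show that near ties point in all directions. Fix a symmetric $q$ and a number $b$ with $0<b<H(U-V)$, and put $h=e^{-sb}$. Let $\cT$ be the set of pairs of cells with positive $q$-probability whose joint letter frequencies are all within $s^{-1/4}$ of $q$. It is symmetric, contains no pair $(x,x)$, and has $q(\cT^c)\le e^{-\sqrt s}$ by Hoeffding's inequality. Define a measure on $\cZ^S$ by
\[
\lambda_g(z)=h^{-1}\,q\{(x,x')\in\cT:x-x'=z\}\,\one(h<g^Tz\le2h).
\]
For a measure $\lambda$ on $\cZ^S$ let $\mathsf M(\lambda)=\sum_z\lambda(z)\bar z\bar z^T$, where $\bar z=(1,z^T)^T$.

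\begin{lemma}\label{lem:ties}
W.h.p.\ $g$ has the following property. Every nonnegative measure $\lambda$ on $\cZ^S$ with $\|\mathsf M(\lambda)-\mathsf M(\lambda_g)\|_F\le s^{-2}$ satisfies
\[
\lambda\{z:u^Tz\le-1/s\}\ge c/s\quad\text{for all unit vectors }u\in\R^S\text{ with }u\perp g.
\]
\end{lemma}

\begin{proof}
Let $Z$ have $s$ independent coordinates distributed as $U-V$, and let $\nu$ be its law. Let $\varphi$ be the $N(0,h_0^2)$ density, where $h_0=\exp(-\log^2s)$, and put $\lambda_0(z)=\nu(z)\varphi(g^Tz)$.

\emph{Step 1: comparing the two scales.} Let $\kappa=h^{-1}\one_{(h,2h]}-\varphi$. Then
\[
\int\kappa=0,\qquad\int|\kappa|\le2,\qquad\int|t\kappa(t)|dt\le3h_0,\qquad\int\kappa^2\le4/h.
\]
Let $\nu_\cT(z)=q\{(x,x')\in\cT:x-x'=z\}$. By the definition of $\cT$, $\max_z\nu_\cT(z)\le e^{-sH(U-V)+o(s)}$. Up to an error of Frobenius norm $O(sh_0^{-1}e^{-\sqrt s})$, the matrix $\mathsf M(\lambda_g)-\mathsf M(\lambda_0)$ equals $W=\sum_z\nu_\cT(z)\kappa(g^Tz)\bar z\bar z^T$. We have
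\[
E\|W\|_F^2=\sum_{z,z'}\nu_\cT(z)\nu_\cT(z')(\bar z^T\bar z')^2\,E[\kappa(g^Tz)\kappa(g^Tz')].
\]
Suppose that $z,z'$ are linearly independent. Since $\int\kappa=0$, we may subtract from the joint density its value at the origin, and (G2) bounds the last expectation by $O(s^2h_0)$ in absolute value. For dependent $z,z'$, Cauchy--Schwarz and (G1) give the bound $O(\sqrt s/h)$. These pairs have total weight at most $|\cZ|\max_z\nu_\cT(z)$. Hence
\[
E\|W\|_F^2\le O(s^4h_0)+e^{-s\{H(U-V)-b\}+o(s)},
\]
and w.h.p.\ $\|\mathsf M(\lambda_g)-\mathsf M(\lambda_0)\|_F\le s^{-2}$.

\emph{Step 2: moments at the coarse scale.} By symmetry $\sum_z\lambda_0(z)z=0$. Let $\phi(t)=E\cos(tZ_1)$ and $\Phi(y)=\prod_j\phi(y_j)$. Fourier inversion gives
\[
\sum_z\lambda_0(z)=\frac1{2\pi}\int e^{-h_0^2t^2/2}\Phi(tg)dt,\qquad
\sum_z\lambda_0(z)zz^T=-\frac1{2\pi}\int e^{-h_0^2t^2/2}\nabla^2\Phi(tg)dt .
\]
If $Z_1'$ is an independent copy of $Z_1$, then
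\[
E\phi(tg_j)^2=E\exp\{-t^2(Z_1-Z_1')^2/(2s)\}\le\exp\{-c\min(t^2/s,1)\}.
\]
The function $\Phi$ and each of its second partial derivatives contain at least $s-2$ factors $\phi$, and the other factors are bounded. So the range $|t|>s^{1/10}$ contributes to either integral a term of expected norm $O(s^2h_0^{-1}e^{-cs^{1/5}})=o(1)$.

Now let $|t|\le s^{1/10}$ and $y=tg$, and assume (\ref{eq:g}). Then $\|y\|_\infty\le s^{-3/10}$. Put $\psi=\log\phi$ and $\varsigma^2=EZ_1^2>0$. We have $\psi'(y_j)=-\varsigma^2y_j+O(|y_j|^3)$ and $\psi''(y_j)=-\varsigma^2+o(1)$. For a unit vector $u\perp g$, it follows that $\sum_ju_j\psi'(y_j)=O(\|y\|_\infty^2\|y\|)=o(1)$. Therefore, uniformly in $u$ and $t$,
\[
-u^T\nabla^2\Phi(y)u=\Phi(y)\Big[-\sum_ju_j^2\psi''(y_j)-\Big\{\sum_ju_j\psi'(y_j)\Big\}^2\Big]=\{\varsigma^2+o(1)\}\Phi(y).
\]
Also $e^{-t^2/c}\le\Phi(tg)\le e^{-ct^2}$ in this range. Thus w.h.p.\ $\lambda_0$ has mass $O(1)$, and $\int(u^Tz)^2d\lambda_0\ge c$ for all such $u$.

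\emph{Step 3: conclusion.} By Steps 1 and 2, the measure $\lambda$ has mass $O(1)$ and satisfies $|\int u^Tz\,d\lambda|\le2s^{-2}$ and $\int(u^Tz)^2d\lambda\ge c$. Since $|u^Tz|\le2M\sqrt s$,
\[
\frac c{\sqrt s}\le\frac12\int(|u^Tz|-u^Tz)\,d\lambda\le O(1/s)+2M\sqrt s\,\lambda\{u^Tz\le-1/s\}.
\]
This proves the lemma.
\end{proof}

Near ties detect errors in the following way. Write a unit vector as $\gamma=\alpha\beta^*+\alpha'u+\theta$, where $\alpha'\ge0$, $u\in\R^S$ is a unit vector orthogonal to $g$, and $\theta$ is supported on $S^c$. Suppose that (\ref{eq:g}) holds and $\|\gamma-\beta^*\|\ge12sh$. Then for $z\in\R^d$,
\begin{equation}\label{eq:flip}
h<g^Tz_S\le2h,\quad u^Tz_S\le-\frac1{2s},\quad\theta^Tz\le-\frac{\|\theta\|}{2s}
\quad\Longrightarrow\quad\gamma^Tz\le0,\quad\beta^{*T}z>\frac h2 .
\end{equation}
Indeed, $h/2<\beta^{*T}z\le4h$, and the claim is clear if $\alpha\le0$. If $\alpha>0$, then $\alpha'+\|\theta\|\ge\sqrt{1-\alpha^2}\ge\|\gamma-\beta^*\|/\sqrt2$, so $\gamma^Tz\le4h-6h/\sqrt2<0$.

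\begin{proof}[Proof of Lemma \ref{lem:sep}]
Choose a symmetric $q$ such that, with $K=K(q)$,
\begin{equation}\label{eq:three}
H(U-V)>b,\qquad a-K>2b,\qquad a-K+H(V|U)>3b .
\end{equation}
If $H(U)>b$, these inequalities remain true when $q$ is replaced by the product of its marginals. We may therefore assume that the mutual information $I$ of $U$ and $V$ is at most $b$.

\emph{Step 1: near ties in the sample.} Put $Z_{ij}=X_i-X_j$ and $y_{ij}=y(X_{i,S},X_{j,S})$, where
\[
y(x,x')=\frac{q(x,x')}{h\,p(x)p(x')}\,\one\{(x,x')\in\cT,\ h<g^T(x-x')\le2h\}.
\]
Write $q(x)$ and $q(x'|x)$ for the marginal and conditional laws. Uniformly on $\cT$,
\[
\frac{q(x,x')}{p(x)p(x')}=e^{s(2K+I)+o(s)},\quad\frac{q(x)}{p(x)}=e^{sK+o(s)},\quad q(x'|x)=e^{-sH(V|U)+o(s)}.
\]
We take expectations over both $g$ and the sample. By (G1), $Ey_{12}^2\le e^{s(2K+I+b)+o(s)}$. Next,
\[
Ey_{12}y_{13}=h^{-2}\sum\frac{q(x)^2}{p(x)}\,q(x'|x)q(x''|x)\,P\{g^T(x-x'),\,g^T(x-x'')\in(h,2h]\},
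\]
where the sum is over $(x,x'),(x,x'')\in\cT$. The last probability is $O(sh^2)$ if the two differences are linearly independent. Otherwise it is $O(\sqrt sh)$, and this happens for at most $|\cZ|$ cells $x''$ given $x,x'$. Hence
\[
Ey_{12}y_{13}\le e^{sK+o(s)}\big[1+e^{s\{b-H(V|U)\}}\big].
\]
The same bound holds for $Ey_{21}y_{31}$. By (\ref{eq:three}) and $I\le b$,
\begin{equation}\label{eq:var}
\frac{Ey_{12}y_{13}+Ey_{21}y_{31}}n+\frac{Ey_{12}^2}{n^2}\le h^2e^{-cs}.
\end{equation}

Let $\hat\lambda$ put mass $y_{ij}/\{n(n-1)\}$ at $Z_{ij,S}$ for each $i\ne j$. Given $g$, the matrix $\mathsf M(\hat\lambda)$ is a U-statistic with mean $\mathsf M(\lambda_g)$. By the variance formula for U-statistics, the expected conditional variance of each entry is at most a constant times the left side of (\ref{eq:var}). So w.h.p.\ Lemma \ref{lem:ties} applies to $\hat\lambda$.

Put $\deg_i=(n-1)^{-1}\sum_{j\ne i}(y_{ij}+y_{ji})$. Expanding the square and using (\ref{eq:var}) gives $E\deg_i^2=O(nh^2e^{-cs})$. Thus w.h.p.\ $\sum_i\deg_i^2\le n^2h^2e^{-cs}$, with a smaller $c$.

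\emph{Step 2: extracting disjoint pairs.} For a unit vector $u\in\R^S$ orthogonal to $g$, consider the pairs $(i,j)$ with $y_{ij}>0$ and $u^TZ_{ij,S}\le-1/s$. Let $\cM(u)$ be a maximal family of disjoint pairs among them, chosen using only $g$ and the coordinates in $S$. Each of the pairs considered meets one of the $2|\cM(u)|$ subjects used by $\cM(u)$. Lemma \ref{lem:ties} and Cauchy--Schwarz give
\[
\frac cs\le\frac1n\sum_{i\text{ used}}\deg_i\le\sqrt{2|\cM(u)|}\;he^{-cs}.
\]
Hence $|\cM(u)|\ge h^{-2}e^{cs}$ for all $u$.

\emph{Step 3: the inactive coordinates.} Condition on $g$ and on the coordinates in $S$. Take a $(4Ms^{3/2})^{-1}$-net of the vectors $u$ above, with $e^{O(s\log s)}$ points. For a net point $u_0$, the vectors $Z_{ij,S^c}$ with $(i,j)\in\cM(u_0)$ are i.i.d.

For $\theta$ supported on $S^c$, the variable $\theta^TZ_{ij}$ is symmetric. Its variance is a fixed positive multiple of $\|\theta\|^2$ and its fourth moment is $O(\|\theta\|^4)$. The Paley--Zygmund inequality gives $P\{\theta^TZ_{ij}\le-\|\theta\|/(2s)\}\ge c_1$ for a constant $c_1>0$.

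Apply Lemma \ref{lem:rel} to these half-spaces for $s$-sparse $\theta$, with $\zeta=s^2$. By (F1) we may take $N=\log\{d^s(2n+1)^{s+1}\}=e^{o(s)}$. A union bound shows that w.h.p., for all net points $u_0$ and all such $\theta$, at least a fraction $c_1/3$ of $\cM(u_0)$ satisfies $\theta^TZ_{ij}\le-\|\theta\|/(2s)$.

\emph{Step 4: conclusion.} Let $\gamma\in\cB$ with $\|\gamma-\beta^*\|\ge12sh$, decomposed as in (\ref{eq:flip}), and let $u_0$ be the net point nearest to $u$. Every pair in $\cM(u_0)$ has $u^TZ_{ij,S}\le-1/(2s)$. So at least $h^{-2}e^{cs}$ disjoint pairs satisfy the hypotheses of (\ref{eq:flip}). By Lemma \ref{lem:iso}(c), each has $r_i^2+r_j^2\ge h^2/8$, where $r=r(\beta^*,\gamma)$. Summing over these pairs proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}(a)]
Apply Theorem \ref{thm:any}(b) with $\zeta=s$, conditionally on $\beta^*$, the response law and $\bX$. W.h.p.\ $\|r(\beta^*,\hat\beta)\|\le2\tau/m_s=e^{o(s)}$. Lemma \ref{lem:sep} then gives $\|\hat\beta-\beta^*\|<12se^{-sb'}$ w.h.p.\ for each $b'\in(0,b^*(a))$. Taking $b'>b$ proves the error bound. By (\ref{eq:g}) the support of $\hat\beta$ contains $S$, and it equals $S$ because $\hat\beta$ is $s$-sparse.
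\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}(b)]
\emph{Step 1: a link that hides a perturbation.} Let $\delta=4e^{-sb}$ and $\eta=M\sqrt s\,\delta$. Draw $\beta^0$ uniformly from the unit sphere of $\R^S$. Then draw $\beta^*$ uniformly from the points of that sphere at distance $\delta$ from $\beta^0$. By rotation invariance, (B3) holds. The scores $t^0(x)=\beta^{0T}x$ and $t^*(x)=\beta^{*T}x$ differ by at most $\eta$ on every cell.

Call a cell $x$ \emph{crowded} if some $x'\ne x$ has $p(x')\ge p(x)$ and $|t^0(x)-t^0(x')|\le6\eta$. Two uncrowded cells are more than $6\eta$ apart in $t^0$, hence more than $4\eta$ apart in $t^*$. Fix a smooth $\chi:\R\to[0,1]$ supported in $[-1,1]$, with $\chi(0)=1$ and $|\chi'|\le3/2$. With $\ell=1/(4M\sqrt s)$, define
\[
Q(t)=\ell\Big[t+\sum_{x\text{ uncrowded}}\{t^0(x)-t^*(x)\}\,\chi\Big(\frac{t-t^*(x)}{2\eta}\Big)\Big].
\]
The bumps have disjoint supports, so $\ell/4\le Q'\le7\ell/4$. On uncrowded cells $Q(t^*(x))=\ell t^0(x)$. On every cell these two numbers lie in $[-1/2,1/2]$ and differ by at most $2\ell\eta=\delta/2$.

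Let $w\in\{-1,1\}$ have conditional mean $Q(\beta^{*T}X)$, let $A$ be an independent fair coin, and put $Y=(A-1/2)w$. With $v=0$ this model satisfies (\ref{eq:model}) and (B4). Compare it with the \emph{reference model}, in which $w$ has conditional mean $\ell\beta^{0T}X$. Given $(\beta^0,\beta^*)$, bounding the Kullback--Leibler divergence by the chi-square divergence for each subject shows that the divergence between the two laws of the sample is at most
\begin{equation}\label{eq:KL}
n\delta^2\,p(\text{crowded cells}).
\end{equation}

\emph{Step 2: a variational inequality.} Fix $b'\in(b^*(a),b)$ and define
\[
J(q)=K(q)+\{b'-H(V|U)\}_+=\max\{K(q),\ b'-H(U,V)-E\log p(U)\}.
\]
This function is convex in $q$. We claim that
\begin{equation}\label{eq:J}
H(U-V)\ge b'\ \text{ and }\ E\log p(V)\ge E\log p(U)\quad\Longrightarrow\quad J(q)>a-2b'.
\end{equation}
For symmetric $q$, a failure of (\ref{eq:J}) would make all three terms in (\ref{eq:bstar}) at least $b'$, which is impossible. We reduce the general case to this one.

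If $H(U)\ge b'$, replace $q$ by the law of two independent copies of $U$. The new law has difference entropy at least $b'$, and its value of $J$ is $K(q)\le J(q)$.

If $H(U)<b'$, let $q'$ be the law of $(V,U)$. Since $H(U|V)<b'$, we have $J(q')=b'-H(U,V)-E\log p(V)\le J(q)$. The symmetric law $(q+q')/2$ then has $J\le J(q)$ by convexity, and difference entropy at least $b'$ by concavity. This proves (\ref{eq:J}).

\emph{Step 3: crowded cells are rare.} By (G1), each nonzero $z\in\cZ^S$ has $P(|\beta^{0T}z|\le6\eta)\le e^{-sb+o(s)}$. By (F3), at most $e^{sb'+o(s)}$ vectors $z$ have a type of entropy below $b'$. So w.h.p.\ none of them satisfies $|\beta^{0T}z|\le6\eta$. On this event, each crowded cell and its partner have a joint type $q$ that satisfies the hypotheses of (\ref{eq:J}).

For one such type, (F3) bounds the expected mass of the cells crowded through it by
\[
e^{-sK(q)}\min\big[1,\ e^{s\{H(V|U)-b\}+o(s)}\big]\le e^{-sJ(q)+o(s)}\le e^{-s(a-2b')+o(s)}.
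\]
There are polynomially many types and $n\delta^2=e^{s(a-2b)+o(s)}$. By Markov's inequality, (\ref{eq:KL}) tends to zero in probability. By Pinsker's inequality and bounded convergence, the joint laws of $(\beta^0,\beta^*,\text{data})$ in the two models have total variation distance $o(1)$.

\emph{Step 4: conclusion.} In the reference model, $\tilde\beta$ and $\beta^*$ are independent given $\beta^0$. Conditionally, $\beta^*$ is uniform on an $(s-2)$-dimensional sphere of radius $\{1-o(1)\}\delta$. A ball of radius $\delta/4$ meets this sphere inside a cap of chordal radius $\delta/2$, and such a cap has measure $o(1)$. Hence $P(\|\tilde\beta-\beta^*\|\le\delta/4)\to0$ in the reference model, and therefore in ours.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
Put $b_\infty=\log|\cZ|$. Clearly $b^*(a)\le b_\infty$. Since $H(V|U)\le b_\infty$, equality holds exactly when some symmetric $q$ with $U-V$ uniform on $\cZ$ satisfies
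\[
a\ge3b_\infty+K(q)-H(V|U)=2b_\infty-H(U|U-V)-E\log\sqrt{p(U)p(V)}.
\]
Apply Gibbs' inequality conditionally on $U-V$. The minimum of the right side is $a^*$, and it is attained by the symmetric law
\[
q_*(x,x')=\frac{\sqrt{p(x)p(x')}}{|\cZ|\,\rho(x-x')}.
\]
Thus $b^*(a)=b_\infty$ if and only if $a\ge a^*$. Under $q_*$,
\begin{equation}\label{eq:astar}
H(U|U-V)+E\log p(U)=2b_\infty-a^*.
\end{equation}

\emph{The case $a>a^*$.} Fix a small $\epsilon>0$. Below, $\epsilon'$ denotes quantities that tend to zero with $\epsilon$. Three events hold w.h.p.

(i) $\hat\beta$ has support $S$, $\|\hat\beta-\beta^*\|\le e^{-s(b_\infty-\epsilon)}$ and $\|r(\beta^*,\hat\beta)\|\le e^{o(s)}$. This is Theorem \ref{thm:exp}(a) and its proof.

(ii) Every nonzero $z\in\cZ^S$ has $|\beta^{*T}z|\ge e^{-s(H_z+\epsilon)}$, where $H_z\le b_\infty$ is the entropy of its type. This follows from (G1), (F3) and a union bound.

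(iii) Every cell with $np(x)\ge s^2$ contains at least $np(x)/2$ subjects, by Chernoff's inequality.

Suppose that these events hold and the ranking is not exact. Then $\beta^{*T}z>0\ge\hat\beta^Tz$ for some $z\in\cZ^S$. By (i), $\beta^{*T}z\le2M\sqrt s\,e^{-s(b_\infty-\epsilon)}$, so (ii) forces $H_z\ge b_\infty-3\epsilon$. By Pinsker's inequality the type of $z$ is within $O(\sqrt\epsilon)$ of uniform.

Round the conditional laws of $q_*$ given $U-V$. This produces a joint type that is compatible with $z$ and within $O(\sqrt\epsilon)$ of $q_*$. By (F3) there are at least $e^{s\{H(U|U-V)-\epsilon'\}}$ pairs of cells $(x,x-z)$ of this type, where entropies and expectations are taken under $q_*$. Each pair meets at most two others, so a third of them can be chosen disjoint.

Each cell involved has expected count at least $e^{s\{a+E\log p(U)-\epsilon'\}}$. This exceeds $s^2$ for small $\epsilon$, by (\ref{eq:astar}) and $H(U|U-V)\le b_\infty$. By (iii) and (\ref{eq:astar}), the sample contains at least $e^{s(a-a^*+2b_\infty-\epsilon')}$ disjoint pairs of subjects with $X_{i,S}-X_{j,S}=z$. Lemma \ref{lem:iso}(c) and (ii) now give
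\[
\|r(\beta^*,\hat\beta)\|^2\ge e^{s(a-a^*-\epsilon')}.
\]
For small $\epsilon$ this contradicts (i).

\emph{The case $a<a^*$.} Choose $b^*(a)<b_1<b_2<b_\infty$. Apply Lemma \ref{lem:ties} with $q=q_*$, $h=e^{-sb_2}$ and $\lambda=\lambda_g$, and then (\ref{eq:flip}) with $\theta=0$. W.h.p.\ every unit vector in $\R^S$ at distance at least $12sh$ from $\beta^*$ orders some pair of cells differently from $\beta^*$.

Almost surely $\beta^*$ has no ties between cells, so an exact ranking reveals its order on $\cX^S$. Given any ranking procedure, fix the coordinates outside $S$ and let $\tilde\beta$ be a unit vector in $\R^S$ that induces the reported order, if there is one. Outside an event of probability $o(1)$, exactness implies $\|\tilde\beta-\beta^*\|<12sh\le e^{-sb_1}$. Under the choice in Theorem \ref{thm:exp}(b) with $b=b_1$, this has probability tending to zero.
\end{proof}

\end{document}
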